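# NEWTON'S METHOD WITH AN AFFINE INVARIANT TRUST REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trust-region Newton method is described whose iterates are exactly invariant under affine changes of the variables. It uses derivatives of order at most two and does not assume convexity. If the objective is real analytic and coercive, then from almost every starting point the entire sequence converges to a point satisfying the second order necessary conditions. The rate is quadratic when the Hessian there is positive definite. For deterministic methods whose iterates and trial points are all invariant, neither "almost every" nor "analytic" can be removed.

We also treat $C^2$ objectives that are bounded below and have a bounded Hessian on the initial level set. Under two explicit conditions on the starting point the gradients tend to zero, and the second order conditions hold at every limit point along a subspace that no such invariant method can leave. All results assume exact arithmetic.

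## 1. Introduction

Newton's method for minimizing a function $f$ of $n$ variables does not depend on the choice of affine coordinates. The devices that make it converge from a poor initial guess usually do, because they measure steps with a norm chosen in advance. When the Hessian is positive definite it supplies a norm of its own. When it is indefinite there is no evident substitute.

In his study of the trust-region modification, Sorensen [17, (3.2)] asked four things of a modified Newton iteration:

- (a) convergence from an arbitrary starting point;
- (b) as many necessary conditions for a minimum as possible at the limit;
- (c) the quadratic rate of Newton's method;
- (d) invariance under affine changes of the variables.

He proved that the gradients tend to zero and that the limit of a convergent sequence of iterates satisfies the second order necessary conditions. He also proved that a limit point with positive definite Hessian attracts the whole sequence, at a quadratic rate. Two questions were left open. One is convergence of the whole sequence when the Hessian at a limit point is singular. The other is criterion (d).

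Much has since been learned about (a)–(c) in a fixed norm. Second order conditions at limit points are treated in [2,9,15], and recent accounts of radius rules and rates are [14,16]. Convergence of the whole sequence for analytic functions is known for trust-region methods under additional conditions on the steps [1,11], and for cubic regularization [18]. Exact trust-region steps can, however, leave a small neighborhood of a non-isolated minimizer [13].

Less is known about (d). The invariant methods of [4,6,7] are designed for convex minimization. The affine normal direction of [10] in general involves third derivatives. The work closest to ours is that of Dai, Jarre and Lieder [3], who showed that a quadratic with singular or indefinite Hessian generally has no invariant descent direction. We know of no earlier method that satisfies (d) and has second order global convergence on a general class of nonconvex functions.

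The purpose of this paper is to give such a method. The idea is to combine information from several points. The initial Hessian, even if indefinite, converts gradients into vectors that transform correctly, and these vectors are used as the axes of the trust region. They span a subspace $V$ which need not be all of $\mathbb R^n$, and we prove that no invariant method can move outside it. The main difficulty is then to show that negative curvature cannot be hidden outside $V$. For coercive analytic functions and almost every starting point, this is Theorem (2.9).

The main result is Theorem (4.8). For these functions and starting points, one iteration satisfies (a)–(d), with convergence of the entire sequence. The theorem also covers $C^2$ functions under Sorensen's boundedness hypotheses, provided the starting point satisfies conditions (2.1) and (2.2) below. In that case the Hessian condition is obtained on $V$ only. Section 2 shows that these restrictions cannot be dropped for invariant methods.

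Convergence of the entire sequence comes from one change in the acceptance ratio. Without that change Sorensen's first question has a negative answer, even for a polynomial with isolated minimizers. The iteration is stated in Section 3 and analyzed in Section 4. Its cost is discussed in Section 5.

## 2. The Subspace Open to an Invariant Method

Throughout, $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, $G=\nabla^2f$, and $\|\cdot\|$ is the 2-norm. We put $\mathcal L(x_0)=\{x: f(x)\le f(x_0)\}$. The function $f$ is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$.

By a *method* we mean a deterministic rule that starts at $y_0=x_0$ and computes $y_{j+1}$ from $y_0,\dots,y_j$ and the values of $f,\nabla f,G$ at those points. Some of the $y_j$ are iterates and the others are trial points. A method is *invariant* if, for every invertible affine map $T$, the run on $f\circ T$ from $T^{-1}x_0$ produces the points $T^{-1}y_j$. This is criterion (d), imposed on trial points as well as iterates. Both our positive and our negative results refer to this definition.

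A point $x_0$ is *admissible* if

(2.1) $\nabla f(x_0)\ne0$ and the $n\times(n+1)$ matrix $[G(x_0),\nabla f(x_0)]$ has rank $n$;

(2.2) $f$ is not constant on any line through $x_0$.

The first condition holds at every noncritical point with nonsingular Hessian. The second holds whenever $\mathcal L(x_0)$ is bounded.

At a point $x$ satisfying (2.1) define

$$
M(x)=\begin{cases}G(x)&\text{if }G(x)\text{ is nonsingular},\\ G(x)+\nabla f(x)\nabla f(x)^T&\text{otherwise.}\end{cases}\tag{2.3}
$$

This matrix is nonsingular. Indeed, in the second case the null space of $G$ is spanned by a single vector $q$, and $q^T\nabla f\ne0$. Multiplying $Mv=0$ by $q^T$ gives $\nabla f^Tv=0$. Hence $Gv=0$, so $v$ is a multiple of $q$, and therefore $v=0$.

Call a subspace $V$ *closed at $x$* if

$$
M(x)^{-1}\nabla f(y)\in V\quad\text{for all }y\in x+V.\tag{2.4}
$$

The whole space is closed at $x$, and so is any intersection of subspaces closed at $x$. Let $V(x)$ be the smallest such subspace, and put $W(x)=(M(x)V(x))^\perp$.

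We say that a triple $(y,V,W)$, consisting of a point and two subspaces, is *split* if $\dim V+\dim W=n$ and $\nabla f(y')\perp W$ for all $y'\in y+V$. By (2.4), the triple $(x,V(x),W(x))$ is split. Our first lemma is an elementary relative of the principle of symmetric criticality [12], with no group assumed.

**Lemma (2.5):** Let $(y,V,W)$ be split.

(i) $w^TG(y')v=0$ for all $y'\in y+V$, $v\in V$ and $w\in W$.

(ii) Suppose $f$ is not constant on any line through $y$. Then $\mathbb R^n=V\oplus W$. Moreover, if the columns of $J$ are a basis of $V$, there is a constant $C$ such that $\|\nabla f(y')\|\le C\|J^T\nabla f(y')\|$ for all $y'\in y+V$.

**Proof:** For (i), differentiate $w^T\nabla f(y'+tv)=0$ at $t=0$. If $q\in V\cap W$, then $q^T\nabla f(y+tq)=0$ for all $t$, so $f(y+tq)$ is constant and $q=0$. Thus $V\oplus W=\mathbb R^n$. It follows that $p\mapsto J^Tp$ is injective on $W^\perp$, which contains every $\nabla f(y')$. □

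A basis of $V(x)$ can be generated by a nonlinear analogue of a Krylov sequence.

**Lemma (2.6):** Let $x$ satisfy (2.1), let $m=\dim V(x)$, and let $N$ be a nonzero multiple of $M(x)^{-1}$. Given numbers $\xi_{j,i}$, put

$$
d_1=N\nabla f(x),\qquad d_{j+1}=N\nabla f\Big(x+\sum_{i\le j}\xi_{j,i}d_i\Big).\tag{2.7}
$$

Every $d_j$ lies in $V(x)$. For some choice of the $\xi_{j,i}$ the vectors $d_1,\dots,d_m$ are a basis of $V(x)$. If $f$ is real analytic, this is true for almost every choice.

**Proof:** The first statement follows from (2.4) by induction. We have $d_1\neq0$. If $d_1,\dots,d_j$ are independent and $j<m$, their span is not closed at $x$, so some choice of $\xi_{j,1},\dots,\xi_{j,j}$ puts $d_{j+1}$ outside it. For analytic $f$, the Gram determinant of $d_1,\dots,d_m$ is therefore an analytic function of the $\xi_{j,i}$ that is not identically zero. Its zero set has measure zero. □

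The next result identifies where an invariant method can go. Its first part is in the spirit of [3].

**Theorem (2.8):** Consider any invariant method started at $x_0$.

(i) If (2.1) fails, then $y_j=x_0$ for all $j$.

(ii) If $x_0$ is admissible, then $y_j\in x_0+V(x_0)$ for all $j$.

**Proof:** Let $Ty=x_0+A(y-x_0)$ with $A$ nonsingular. Suppose that $T$ fixes $y_0,\dots,y_j$, and that $A^T\nabla f=\nabla f$ and $A^TGA=G$ at these points. The runs on $f$ and on $f\circ T$ from $x_0$ then see the same data through index $j$, so they choose the same next point. By invariance, $T$ fixes $y_{j+1}$. We apply this observation inductively.

If $\nabla f(x_0)=0$, take $A=-I$. If the rank condition fails, there is $q\ne0$ with $G(x_0)q=0$ and $q^T\nabla f(x_0)=0$. We may then take $A=I+q\ell^T$ for every small vector $\ell$, and $x_0$ is the only common fixed point of these maps. This proves (i).

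For (ii), let $A$ be the identity on $V(x_0)$ and minus the identity on $W(x_0)$. By Lemma (2.5), $A$ is well defined and preserves the gradient and Hessian at every point of $x_0+V(x_0)$. That set is the fixed point set of $T$. □

Three examples mark the limits of any convergence theorem for invariant methods.

*Condition (2.2) cannot be omitted.* Let

$$
f(t_1,t_2,t_3)=(2+\sin t_2)\sin t_1+(1-\cos t_3)\cos t_2,\qquad x_0=0 .
$$

This function and its Hessian are bounded, and (2.1) holds. On the $t_2$-axis we have $\nabla f=(2+\sin t_2,0,0)^T$, and $G$ is $\cos t_2$ times the matrix of the quadratic form $2t_1t_2+t_3^2$. The linear map

$$
(t_1,t_2,t_3)\mapsto(t_1,\;t_2-t_3-t_1/2,\;t_3+t_1)
$$

preserves both $t_1$ and this form, and its fixed points are the $t_2$-axis. By the observation in the last proof, every invariant method stays on that axis, where $\|\nabla f\|\ge1$.

*Some admissible starting points must be excluded, even for coercive polynomials.* Let $f=t_1^2+(t_2^2-1)^2$ and $x_0=(1,0)$. Then $x_0+V(x_0)$ is the $t_1$-axis, and the only critical point on it is a saddle with Hessian $\operatorname{diag}(2,-4)$.

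*For $C^\infty$ functions the excluded set can have interior.* Let $h\ge0$ be smooth, with $h(t)=0$ for $t\le0$ and $h(t)=2t$ for $t\ge1$. Put

$$
f=t_1^2-t_2^2+h(t_2^2-t_1^2/4-1).
$$

Where the argument of $h$ is at least 1 we have $f=t_1^2/2+t_2^2-2$. Elsewhere $t_2^2<t_1^2/4+2$ and $f\ge 3t_1^2/4-2$. Hence $f$ is coercive. If $x_0$ lies in the open cone $|t_2|<|t_1|/2$, then $f=t_1^2-t_2^2$ near the line spanned by $x_0$. That line is $x_0+V(x_0)$, and its only critical point is the saddle at the origin.

For coercive analytic functions the last phenomenon cannot occur. The reason is not that $V(x)$ is usually the whole space. For a homogeneous polynomial, for example, Euler's identity shows that $V(x)$ is a line wherever $G(x)$ is nonsingular and $x\neq 0$.

**Theorem (2.9):** Let $f$ be real analytic and coercive. There is an open set $\Omega$, whose complement has measure zero, such that every $x_0\in\Omega$ is admissible and has the following properties.

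(i) If $z\in x_0+V(x_0)$ is a critical point of $f$ and $G(z)$ is positive semidefinite on $V(x_0)$, then $G(z)$ is positive semidefinite on $\mathbb R^n$.

(ii) The set $x_0+V(x_0)$ contains a global minimizer of $f$.

**Proof:** We divide the argument into five steps.

*Step 1: the set $\Omega$.* For all small $c$, the minimum of $f(x)-c^Tx$ over the compact set $\{f\le\min f+1\}$ is attained in its interior. Thus the range of $\nabla f$ contains a ball. By Sard's theorem, $\det G$ is not identically zero.

Let $m$ be the largest value of $\dim V(x)$ over the noncritical points with $\det G(x)\ne0$, and let $\bar x$ attain it. In (2.7) take $N$ to be the adjugate of $G(x)$, and fix numbers $\xi_{j,i}$ for which $d_1,\dots,d_m$ are independent at $x=\bar x$. The matrix $D(x)=[d_1,\dots,d_m]$ is then defined and analytic on all of $\mathbb R^n$. Put

$$
\Omega=\{x:\ \det G(x)\cdot\det(D(x)^TD(x))\ne0\}.
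$$

The complement of $\Omega$ is the zero set of a nonzero analytic function. Hence $\Omega$ is open and dense, and its complement has measure zero. Every $x\in\Omega$ is admissible. By Lemma (2.6) and the maximality of $m$,

$$
V(x)=\operatorname{range}D(x),\qquad W(x)=(\operatorname{range}G(x)D(x))^\perp\qquad(x\in\Omega).
$$

Write $F(x)=(V(x),W(x))$. We identify subspaces with their orthogonal projectors, so that $F$ takes values in a compact metric space. A limit of split triples is split, by continuity of $\nabla f$. Since $f$ is coercive, Lemma (2.5)(ii) applies to every split triple.

*Step 2: continuation along segments.* A closed segment that meets $\Omega$ has only finitely many points outside $\Omega$. Along the segment, the entries of the two projectors are bounded quotients of analytic functions of one variable, so their singularities are removable. Thus $F$ extends continuously along the segment.

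*Step 3: the limits of $F$ at a point form a connected set.* Fix $z\in\mathbb R^n$. Let $K_r$ be the closure of $F(\Omega\cap\{x:\|x-z\|<r\})$. By Step 2, any two values of $F$ on this ball are joined by a path in $K_r$. Hence $K_r$ is connected. The nested intersection

$$
K=\bigcap_{r>0}K_r
$$

of nonempty compact connected sets is connected. It consists of all limits of $F(x_j)$ with $x_j\in\Omega$ and $x_j\to z$.

For $(V,W)\in K$ the triple $(z,V,W)$ is split. By Lemma (2.5), the quadratic form $G(z)$ is the direct sum of its restrictions to $V$ and $W$. Let $\nu(V)$ and $\nu(W)$ count the negative eigenvalues of these restrictions. Both counts are lower semicontinuous on $K$. By Sylvester's law of inertia their sum is the number of negative eigenvalues of $G(z)$, which is fixed. Each is therefore continuous, and so *$\nu(V)$ is constant on $K$.*

*Step 4: proof of (i).* Write $(V_0,W_0)=F(x_0)$, and let $z\in x_0+V_0$ be critical. We first show that $(V_0,W_0)\in K$. Let $y\in\Omega\cap(x_0+V_0)$. Lemma (2.5)(i) and the nonsingularity of $G(y)$ give $G(y)V_0=W_0^\perp$. Since $\nabla f$ maps $y+V_0$ into $W_0^\perp$, the subspace $V_0$ is closed at $y$. Thus $V(y)\subset V_0$. Both have dimension $m$, so $F(y)=(V_0,W_0)$. The segment from $x_0$ to $z$ contains such points $y$ arbitrarily near $z$, and the claim follows.

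Now suppose that $d^TG(z)d<0$ for some $d\in\mathbb R^n$. Since $\Omega$ is dense, there are $x_j\in\Omega$ with $j(x_j-z)\to d$. Along a subsequence, $F(x_j)\to(V,W)\in K$. We have $\nabla f(x_j)\perp W(x_j)$, and $j\nabla f(x_j)\to G(z)d$ because $\nabla f(z)=0$. Hence $G(z)d\perp W$. Writing $d=v+w$ with $v\in V$ and $w\in W$, we obtain

$$
0>d^TG(z)d=v^TG(z)d=v^TG(z)v .
$$

So $\nu(V)\ge1$. By Step 3, $\nu(V_0)\ge1$ as well. This proves (i).

*Step 5: proof of (ii).* Let $y\in\Omega$, and let $(V_t,W_t)$ be the continuous extension of $F$ along $x(t)=x_0+t(y-x_0)$, $0\le t\le1$. By coercivity, the minimum $p(t)$ of $f$ over $x(t)+V_t$ is attained and is continuous in $t$. By Lemma (2.5)(ii) it is a critical value of $f$. The critical values have measure zero by Sard's theorem, so $p$ is constant. Thus $p(0)=p(1)\le f(y)$. Since $\Omega$ is dense, $p(0)=\min f$. □

## 3. An Invariant Modified Newton Iteration

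We make two changes to Sorensen's Algorithm (3.3) in [17]. One concerns the acceptance ratio and the other the scaling matrices.

To see why the first is needed, let $0<\alpha\le1/4$ and consider

$$
f(t_1,t_2)=t_1^2a(t_2)+(t_2^2-1)^4,\qquad a(t)=1-\frac\alpha2(t^2-1)+\Big(\frac{\alpha^2}4+\frac{3\alpha}{16}\Big)(t^2-1)^2 .\tag{3.1}
$$

As a quadratic in $t^2-1$, the function $a$ has negative discriminant, so it is bounded below by a positive constant. Hence $f$ is coercive. Its critical points are the origin and the two global minimizers $(0,\pm1)$.

We have $a(\pm1)=1$, $a'(\pm1)=\mp\alpha$ and $a''(\pm1)=2\alpha^2+\alpha/2$. At $(t_1,\pm1)$ with $t_1\ne0$ the Hessian is positive definite, with determinant $\alpha t_1^2$. The Newton step leads to $(-2\alpha t_1,\mp1)$, and the ratio of actual to predicted reduction is $(1-4\alpha^2)/(1+\alpha)$. For small $\alpha$ this exceeds any given acceptance threshold below 1. Started at $(1,1)$ with radius 3 and no scaling, the classical iteration therefore takes all these steps. Both isolated minimizers are limit points.

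We exclude long steps that gain very little by means of the function

$$
\chi(t)=\frac{t}{4\log(3+1/t)}\quad(t>0),\qquad\chi(0)=0 .\tag{3.2}
$$

It is increasing, $\chi(t)\le t/4$, and $\chi(t)/t\to0$ as $t\to0$. For every $\kappa>1$ it is bounded below by a positive multiple of $t^\kappa$ on each bounded interval.

Fix constants $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. One iteration proceeds as follows.

**Algorithm (3.3):** Given $x_k$, $\Delta_k>0$, and a matrix $J_k$ with independent columns:

1) Put $g_k:=J_k^T\nabla f(x_k)$, $B_k:=J_k^TG(x_k)J_k$ and $\delta:=\Delta_k$.

2) If $g_k=0$ and $B_k$ is positive semidefinite, put $w_k:=0$, $x_{k+1}:=x_k$, $\Delta_{k+1}:=\Delta_k$, and return. We call this a *null iteration*.

3) Let $w$ minimize $g_k^Tw+\frac12w^TB_kw$ subject to $\|w\|\le\delta$. Ties are broken by a fixed rule that sees only $g_k$, $B_k$ and $\delta$.

4) Put $\mathrm{pred}:=-g_k^Tw-\frac12w^TB_kw$, $\ \mathrm{ared}:=f(x_k)-f(x_k+J_kw)$, and
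$$\rho:=\frac{\mathrm{ared}}{\max\{\mathrm{pred},\ \|w\|\,\chi(\|g_k\|+\|w\|)\}} .$$

5) If $\rho<\eta_1$, put $\delta:=\gamma_1\delta$ and go to 3.

6) Put $w_k:=w$, $\delta_k:=\delta$ and $x_{k+1}:=x_k+J_kw_k$. Put $\Delta_{k+1}:=\gamma_2\delta_k$ if $\rho>\eta_2$, and $\Delta_{k+1}:=\delta_k$ otherwise.

The extra term in step 4 is a weakened form of the strong descent condition of Absil, Mahony and Andrews [1]. Hamad and Hinder [5] also put a product of step and gradient norms in the denominator, for a different purpose. The logarithm makes our term inactive near nondegenerate minimizers, and for short steps near saddle points with negative curvature.

The second change is the choice of $J_k$. Fix, independently of the problem, a radius $\Delta_0>0$ and a sequence $\xi_1,\xi_2,\dots$ that is dense in $\mathbb R^n$. Write $\xi^{(m)}$ for the first $m$ components of $\xi$.

**Algorithm (3.4):** Given $x_0$ satisfying (2.1):

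1) Put $M:=M(x_0)$, and let $J$ be the single column $M^{-1}\nabla f(x_0)$.

2) For $k=0,1,2,\dots$:

   2.1) If $J$ has $m<n$ columns, compute $d:=M^{-1}\nabla f(x_0+J\xi_{k+1}^{(m)})$. If $d\notin\operatorname{range}J$, append $d$ to $J$.

   2.2) Put $J_k:=J$, and obtain $x_{k+1}$ and $\Delta_{k+1}$ from Algorithm (3.3).

We call the gradient evaluation in step 2.1 a *probe*. Probes serve only to find directions, and are never used as iterates.

**Lemma (3.5):** Algorithm (3.4) is invariant.

**Proof:** Let $Tu=Au+a$ and $\hat f=f\circ T$. At corresponding points, $\nabla\hat f=A^T\nabla f$ and $\hat G=A^TGA$. Condition (2.1) is therefore preserved, and $\hat M=A^TMA$. Consequently

$$
\hat M^{-1}\nabla\hat f=A^{-1}M^{-1}\nabla f .
$$

By induction, the probe points correspond under $T$, the range tests have the same outcome, and $\hat J_k=A^{-1}J_k$. It follows that $\hat g_k=g_k$ and $\hat B_k=B_k$. The two runs thus generate the same trial vectors $w$, ratios and radii, and their trial points and iterates correspond under $T$. □

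## 4. Convergence of the Invariant Iteration

Our standing hypothesis is that of [17]:

(4.1) $f$ is bounded below, and $\|G(x)\|\le\beta$ on $\mathcal L(x_0)$ for some $\beta>0$.

We begin with repeated application of Algorithm (3.3) in Sorensen's setting. Up to and including Theorem (4.7), the $J_k$ are arbitrary square matrices with $\|J_k\|,\|J_k^{-1}\|\le\sigma$. Put $b=\beta\sigma^2$, so that $\|B_k\|\le b$.

We use the standard description of a solution $w$ in step 3; see [2,9,17]. There is $\lambda\ge0$ such that $B_k+\lambda I$ is positive semidefinite and $(B_k+\lambda I)w=-g_k$. Hence

$$
g_k^Tw\le0,\qquad \mathrm{pred}=\tfrac12w^T(B_k+\lambda I)w+\tfrac12\lambda\|w\|^2.\tag{4.2}
$$

Let $\lambda_1(B_k)$ be the smallest eigenvalue of $B_k$. Comparison with multiples of $g_k$ and of a corresponding eigenvector gives

$$
\mathrm{pred}\ge\tfrac12\|g_k\|\min\{\delta,\|g_k\|/b\},\qquad \mathrm{pred}\ge-\tfrac12\lambda_1(B_k)\delta^2.\tag{4.3}
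$$

In particular, $\mathrm{pred}>0$ unless the iteration is null.

**Lemma (4.4):** Let $w$ be a trial vector at a non-null iteration, and let $S$ be the segment from $x_k$ to $x_k+J_kw$. Suppose $\|G(y)-G(x_k)\|\le\omega$ for all $y\in S\cap\mathcal L(x_0)$. If

$$
\omega\sigma^2\|w\|^2<2(1-\eta_2)\,\mathrm{pred}\quad\text{and}\quad\|w\|\chi(\|g_k\|+\|w\|)\le\mathrm{pred},
$$

then $S\subset\mathcal L(x_0)$ and $\rho>\eta_2$.

**Proof:** Put $h(t)=f(x_k+tJ_kw)-f(x_k)$. By (4.2), its second order Taylor polynomial at 0 satisfies

$$
t(1-t)g_k^Tw-t^2\,\mathrm{pred}\le-t^2\,\mathrm{pred}\qquad(0\le t\le1).
$$

Hence $h(t)<0$ for small $t>0$. Let $\tau$ be the largest number in $(0,1]$ such that $h\le0$ on $[0,\tau]$. Taylor's theorem on this interval gives

$$
h(\tau)\le-\tau^2\,\mathrm{pred}+\tfrac12\omega\sigma^2\tau^2\|w\|^2<-\eta_2\tau^2\,\mathrm{pred}.
$$

By continuity $\tau=1$, so $\mathrm{ared}>\eta_2\,\mathrm{pred}$. The denominator of $\rho$ equals $\mathrm{pred}$ by the second hypothesis. □

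Call $r>0$ *safe* at iteration $k$ if the conclusions of Lemma (4.4) hold for every trial with $\delta\le r$.

**Lemma (4.5):**

(i) For each $\varepsilon>0$ there are $r,c>0$ with the following property. At every iteration with $\|\nabla f(x_k)\|\ge\varepsilon$, the radius $r$ is safe and $\mathrm{pred}\ge c\min\{\delta,r\}^2$ for all $\delta$.

(ii) Let $z$ be a critical point at which $G(z)$ has a negative eigenvalue. There are $R,r,c>0$ such that the same two assertions hold whenever $\|x_k-z\|\le R$.

(iii) Let $z$ be a critical point at which $G(z)$ is positive definite. There is $R>0$ such that every radius is safe whenever $0<\|x_k-z\|\le R$.

**Proof:** (i) Put $\varepsilon'=\varepsilon/\sigma\le\|g_k\|$ and $r=\min\{\varepsilon',(1-\eta_2)\varepsilon'/(4b)\}$. For $\delta\le r$, inequality (4.3) gives $\mathrm{pred}\ge\frac12\|g_k\|\delta$. Therefore

$$
\|w\|\chi(\|g_k\|+\|w\|)\le\tfrac14\delta(\|g_k\|+\delta)\le\mathrm{pred},\qquad 2\beta\sigma^2\|w\|^2\le(1-\eta_2)\,\mathrm{pred}.
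$$

Lemma (4.4) applies with $\omega=2\beta$. Since $\mathrm{pred}$ is nondecreasing in $\delta$, we may take $c=1/2$.

(ii) There is $\mu>0$ such that $\lambda_1(B_k)\le-\mu$ whenever $x_k$ is near $z$. Then $\mathrm{pred}\ge\frac12\mu\delta^2$. Using the first bound in (4.3) when $\|g_k\|\ge b\delta$, and the second otherwise, we get

$$
\mathrm{pred}\ge c_1\delta(\|g_k\|+\delta),\qquad c_1=\frac{\min\{\mu,b\}}{2(1+b)} .
$$

If $R$ and $r$ are small and $\delta\le r$, then $t=\|g_k\|+\delta$ is so small that $\chi(t)\le c_1t$. By continuity of $G$ we may also arrange that $\omega\sigma^2<(1-\eta_2)\mu$. Lemma (4.4) applies.

(iii) There is $\mu\in(0,b]$ such that $\lambda_1(B_k)\ge\mu$ whenever $x_k$ is near $z$. For every $\delta$ we then have

$$
\|w\|\le\|g_k\|/\mu,\qquad\|g_k\|\le(b+\lambda)\|w\|,\qquad\mathrm{pred}\ge\tfrac12(\mu+\lambda)\|w\|^2 .
$$

Thus $\mathrm{pred}\ge\frac12\mu\|w\|^2$ and $\mathrm{pred}\ge\frac{\mu}{2b}\|g_k\|\|w\|$. As $R\to0$, both $\|g_k\|$ and $\|w\|$ tend to zero uniformly in $\delta$. Lemma (4.4) again applies, since $\chi(t)/t\to0$ and $G$ is continuous. □

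Every non-null iteration falls under (i), or under (ii) with $z=x_k$. The loop in steps 3–5 is therefore finite.

**Lemma (4.6):** Let $\mathcal K$ be a set of non-null iterations. Suppose that at each of them $r$ is safe and $\mathrm{pred}\ge c\min\{\delta,r\}^2$. For each $\theta>0$ there is $k_0$ such that every block of consecutive indices in $\mathcal K\cap[k_0,\infty)$ is finite and has $\sum\delta_k\le\theta$.

**Proof:** For $k\in\mathcal K$ we have $f(x_k)-f(x_{k+1})\ge\eta_1c\min\{\delta_k,r\}^2$. Since $f$ is bounded below, there is $k_0$ such that

$$
\delta_k<\min\{\gamma_1r,\ \theta(1-1/\gamma_2)\}\qquad(k\in\mathcal K,\ k\ge k_0).
$$

No trial is rejected at such an iteration, since the last rejected radius would be $\delta_k/\gamma_1<r$. Thus $\delta_k=\Delta_k$ and $\Delta_{k+1}=\gamma_2\delta_k$. Within a block, the $\delta_k$ form a geometric progression with ratio $\gamma_2>1$ and terms below $\theta(1-1/\gamma_2)$. The result follows. □

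The next theorem contains the conclusions of Theorems (4.5), (4.11) and (4.14) of [17] for the modified ratio, together with convergence at singular limit points. Its proof adapts arguments from [1,2,9,17].

**Theorem (4.7):** Assume (4.1), and let $\{x_k\}$ be generated by Algorithm (3.3) with square matrices satisfying $\|J_k\|,\|J_k^{-1}\|\le\sigma$.

(i) $\nabla f(x_k)\to0$ and $x_{k+1}-x_k\to0$.

(ii) $G(z)$ is positive semidefinite at every limit point $z$.

(iii) The entire sequence converges to a limit point $z$ if $z$ is an isolated critical point, if $z$ is a strict local minimizer, or if $f$ is real analytic near $z$.

(iv) If $G(z)$ is positive definite at a limit point $z$, then $x_k\to z$ and the steps are eventually Newton steps. The convergence is quadratic if $G$ is Lipschitz continuous near $z$.

**Proof:** (i) We have $f(x_k)-f(x_{k+1})\ge\eta_1\|w_k\|\chi(\|w_k\|)$, so $w_k\to0$.

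Suppose $\|\nabla f(x_k)\|\ge2\varepsilon$ infinitely often. Apply Lemmas (4.5)(i) and (4.6) to $\mathcal K=\{k:\|\nabla f(x_k)\|\ge\varepsilon\}$, with $\theta\le r$ and $\beta\sigma\theta<\varepsilon$. Take $k\ge k_0$ with $\|\nabla f(x_k)\|\ge2\varepsilon$, and let $\ell$ be the first later index outside $\mathcal K$. The polygonal path from $x_k$ to $x_\ell$ lies in $\mathcal L(x_0)$ and has length at most $\sigma\theta$. Hence $\|\nabla f(x_\ell)\|\ge2\varepsilon-\beta\sigma\theta>\varepsilon$, a contradiction.

(ii) By (i), $z$ is critical. Suppose $G(z)$ has a negative eigenvalue. Apply Lemmas (4.5)(ii) and (4.6) to $\mathcal K=\{k:\|x_k-z\|\le R\}$, with $\theta=R/(2\sigma)$. Take $k\ge k_0$ with $\|x_k-z\|\le R/2$. The first later index $\ell$ outside $\mathcal K$ satisfies $\|x_\ell-z\|\le R/2+\sigma\theta=R$, a contradiction.

(iii) All limit points are critical and have the value $f(z)$. In the first two cases, therefore, some ball $\|x-z\|\le R$ contains no other limit point. Only finitely many iterates then lie in the shell $R/2\le\|x-z\|\le R$. Since the steps tend to zero, the sequence eventually stays in the inner ball, and it converges to $z$.

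Now let $f$ be analytic near $z$. The Łojasiewicz inequality [8] states that there are $c,R>0$ and $\vartheta\in(0,1)$ such that

$$
\|\nabla f(x)\|\ge c\,|f(x)-f(z)|^\vartheta\qquad(\|x-z\|\le R).
$$

Put $e_k=f(x_k)-f(z)$, which decreases to 0. If some $e_k$ vanishes, all later iterations are null and we are done. Otherwise choose $\kappa>1$ with $\kappa\vartheta<1$. Whenever $\|x_k-z\|\le R$, the properties of $\chi$ give

$$
e_k-e_{k+1}\ge\eta_1\|w_k\|\chi(\|g_k\|)\ge c'\|w_k\|e_k^{\kappa\vartheta},
$$

with $c'>0$ independent of $k$. By concavity of $t^{1-\kappa\vartheta}$ there is a constant $C$ such that, for these $k$,

$$
\|x_{k+1}-x_k\|\le C\big(e_k^{1-\kappa\vartheta}-e_{k+1}^{1-\kappa\vartheta}\big).
$$

Choose $k$ with $\|x_k-z\|+Ce_k^{1-\kappa\vartheta}<R$. By induction all later iterates remain in the ball, and the sum of the step lengths is finite. The sequence converges, necessarily to $z$.

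(iv) The point $z$ is an isolated critical point, so $x_k\to z$. If some $x_k=z$, the sequence is constant from then on. Otherwise Lemma (4.5)(iii) shows that the first trial is eventually always accepted and the radius is never again reduced. The scaled Newton step $-B_k^{-1}g_k$ tends to zero, so it eventually solves the subproblem. The rate is then that of Newton's method. □

We can now prove the main result.

**Theorem (4.8):** Assume (4.1), and let $x_0$ be admissible. Algorithm (3.4) is well defined and invariant, and its iterates have the following properties.

(i) $\nabla f(x_k)\to0$.

(ii) At every limit point, $G$ is positive semidefinite on $V(x_0)$.

(iii) The entire sequence converges to a limit point $z$ if $z$ is an isolated critical point, if $z$ is a strict local minimizer, or if $f$ is real analytic near $z$.

(iv) If $G(z)$ is positive definite at a limit point $z$, then $x_k\to z$ and the steps are eventually the Newton steps $-G(x_k)^{-1}\nabla f(x_k)$. The convergence is quadratic if $G$ is Lipschitz continuous near $z$.

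Moreover, let $f$ be any coercive real analytic function. For every $x_0$ outside a closed set of measure zero, the hypotheses above hold, and the entire sequence converges to a point $x^*$ such that

$$
\nabla f(x^*)=0\quad\text{and}\quad G(x^*)\text{ is positive semidefinite on }\mathbb R^n.
$$

**Proof:** Each iteration is an application of Algorithm (3.3), with identity scaling, to $u\mapsto f(x_k+J_ku)$. This function satisfies (4.1), so the iteration is well defined. Invariance is Lemma (3.5).

Write $V=V(x_0)$ and $W=W(x_0)$. By (2.4) and induction, $\operatorname{range}J_k\subset V$. At most $n-1$ columns are ever appended, so $J_k$ equals a fixed $n\times m$ matrix $J$ for all $k\ge k_1$, say.

We claim that $\operatorname{range}J=V$. This is clear if $m=n$. If $m<n$, the probe points with $k>k_1$ are dense in $x_0+\operatorname{range}J$, and at each of them $M^{-1}\nabla f\in\operatorname{range}J$. By continuity, $\operatorname{range}J$ is closed at $x_0$. The claim follows from the minimality of $V$.

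Put $\phi(u)=f(x_0+Ju)$ and write $x_k=x_0+Ju_k$. For $k\ge k_1$ the $u_k$ are generated by Algorithm (3.3) applied to $\phi$ with identity scaling. The function $\phi$ satisfies (4.1) with starting point $u_{k_1}$, so Theorem (4.7) applies to it.

Lemma (2.5)(ii) gives $\|\nabla f(x_0+Ju)\|\le C\|\nabla\phi(u)\|$. This proves (i), and shows that critical points of $\phi$ correspond to critical points of $f$. Statement (ii) follows from $\nabla^2\phi=J^TGJ$. Each hypothesis in (iii) and (iv) passes from $f$ to $\phi$.

To finish (iv), let $w$ be the Newton step for $\phi$ at $u_k$. The vector $G(x_k)Jw+\nabla f(x_k)$ is orthogonal to $V$ by the definition of $w$. It is orthogonal to $W$ by (2.4) and Lemma (2.5)(i). Since $V\oplus W=\mathbb R^n$, it vanishes, so $Jw$ is the Newton step for $f$.

Finally, let $f$ be coercive and analytic, and take $x_0$ in the set $\Omega$ of Theorem (2.9). Then $x_0$ is admissible and $\mathcal L(x_0)$ is compact. Thus (4.1) holds and a limit point $x^*$ exists. By (i)–(iii), the sequence converges to $x^*$, this point is critical, and $G(x^*)$ is positive semidefinite on $V$. Theorem (2.9)(i) completes the proof. □

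## 5. Implementation

Beyond the work of the classical iteration, Algorithm (3.4) needs one factorization of $M$ and the products with $J$. It also needs at most one probe per iteration, with its linear solve and range test. Probing stops once $J$ has $n$ columns. The subproblem has the usual form and can be treated by the techniques of [9,17].

For analytic functions, a dense sequence of probes is unnecessary.

**Lemma (5.1):** Let $f$ be real analytic, assume (4.1), and let $x_0$ be admissible. Modify Algorithm (3.4) so that probing stops permanently the first time $d\in\operatorname{range}J$. The modified algorithm is invariant and makes at most $n-1$ probes. For almost every $(\xi_1,\dots,\xi_{n-1})$ it generates the same iterates as Algorithm (3.4).

**Proof:** The proof of Lemma (3.5) is unchanged, and the number of probes is clearly at most $n-1$. As long as every probe adds a column, the columns are the vectors (2.7) with $N=M^{-1}$. By Lemma (2.6), for almost every choice of the $\xi_j$, each probe adds a column until $\operatorname{range}J=V(x_0)$. No later probe could add another. □

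Thus one may draw $n-1$ Gaussian vectors once and use them as fixed parameters. For each given analytic problem, the conclusions of Theorem (4.8) then hold with probability one.

There is also freedom to improve the basis. Once $J$ is complete, step 2.2 may use $JR_k$, where $R_k$ is computed from invariant quantities such as $J^TMJ$ and $J^TG(x_k)J$. Invariance is preserved. So is Theorem (4.8), provided $R_k$ and $R_k^{-1}$ are bounded, because Theorem (4.7) allows such scalings. The factorizations proposed in [17] can be used in this way.

Two limitations should be kept in mind. The range test in step 2.1 is exact, and we have not analyzed a version with a tolerance. The matrix $J$ may also be poorly conditioned for the problem at hand. Invariance guarantees that the iteration behaves identically in all affine coordinates, but not that it does as well as the best fixed scaling.

## 6. Conclusions

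For coercive analytic functions, Sorensen's four criteria can be met by a single trust-region iteration from almost every starting point, and the entire sequence of iterates converges. For invariant methods as defined in Section 2, the exceptional starting points cannot be eliminated, and analyticity cannot be weakened to infinite differentiability.

For $C^2$ functions satisfying (4.1) and admissible starting points, the first order and local convergence theory carries over in full. The second order condition is obtained on $V(x_0)$, which contains every displacement available to an invariant method. If invariance is not required, Theorem (4.7) gives the full second order condition from every starting point.

We have made no claim about iteration counts or rounding errors. A numerically stable construction of the basis is the natural next problem.
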